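# A Short Proof of the $L^2$ Cheeger Ratio Limit for the Planted Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squaring the Laplacian of a graph can make its clusters easier to detect. Bautista, Abry and Gonçalves quantified this effect on the Planted Partition: the expected Cheeger ratio of a planted cluster tends to $r=p_{out}/(p_{in}+p_{out})$, whereas its analogue for $L^2$ tends to $2r^2$. Their argument expands each expected ratio in an infinite series of mixed moments. Here, a short proof is given that treats both ratios at once and needs only the means and variances of edge counts. It also yields convergence in mean, with a rate, whenever the mean degree diverges.

**Keywords:** Laplacian powers; Cheeger ratio; Planted Partition; Semi-Supervised Learning

## 1 Introduction

### 1.1 Context

PageRank classifies the nodes of a graph by diffusing a few known labels. The amount of label mass that leaks out of a class is controlled by the Cheeger ratio of that class [1], so it is useful to make this ratio smaller. To this end, Bautista, Abry and Gonçalves [2] replaced the Laplacian $L$ by a power $L^\gamma$ and generalized the Cheeger ratio accordingly. Their main theorem [2, Theorem 1] determines what is gained by taking $\gamma=2$ on the Planted Partition. That theorem is the subject of this work.

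### 1.2 Related works

Random clustered graphs are often analyzed through their expected adjacency matrix. In [3], the Cheeger ratio of this averaged graph governs recovery guarantees for a regularized PageRank. In [4], PageRank on a planted subgraph model is shown to be close to its averaged version, with high probability, when degrees grow faster than logarithmically. The theorem of [2] concerns the expectation of a random ratio, so rare graphs with a small denominator must also be accounted for. The only earlier proof that we know, the one in [2], relies on a series for the expectation of a quotient [5]. A classical alternative is to set aside an unlikely event on which the statistic has a crude polynomial bound, as Cramér does for functions of sample moments [6, §27.7]. We borrow that device. General moment estimates for ratios can be found in [7].

### 1.3 Goals, contributions and outline

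Our goal is an elementary and complete proof of [2, Theorem 1]. The main observation is that, for clusters of size $n$, both ratios are at most $n$, and neither denominator can be small unless an ordinary volume is small. By Chebyshev's inequality, the latter has probability $o(1/n)$. Compared with [2], the resulting proof (i) uses no series, and no moment of an edge count beyond the second; (ii) covers $\gamma=1$ and $\gamma=2$ together; and (iii) allows the edge probabilities to depend on $n$. It needs no exponential tail bound and assumes no result of [2].

Section 2 fixes the notation and reviews the earlier argument. Section 3.1 expresses the ratios through degrees, and Section 3.2 states the theorem. Section 4 concludes, and Appendix A contains the proofs.

## 2 State of the art

### 2.1 Preliminaries

Consider a simple undirected graph whose vertex set $\mathcal V$ is split into two clusters $S$ and $S^c$, each of size $n\ge2$. The letter $B$ always stands for one of these two clusters. We write $W$ for the adjacency matrix, $d_u$ for the degree of $u$, and $o_u$ for the number of neighbors of $u$ in the opposite cluster. The Laplacian is $L=\operatorname{diag}(d_u)-W$.

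For $\gamma\in\{1,2\}$, decompose $L^\gamma=D_\gamma-W_\gamma$, where $D_\gamma$ is the diagonal part. Set $vol_\gamma(B)=\sum_{u\in B}[L^\gamma]_{uu}$, so that $vol_1(B)=\sum_{u\in B}d_u$ is the ordinary volume.

**Definition 1** [2]. The generalized Cheeger ratio of $S$ is
$$
h_S^{(\gamma)}=\frac{\sum_{u\in S}\sum_{v\in S^c}[W_\gamma]_{uv}}{\min_B vol_\gamma(B)}
=\frac{\mathbf 1_S^TL^\gamma\mathbf 1_S}{\min_B vol_\gamma(B)}. \tag{1}
$$

The two numerators agree because $L^\gamma\mathbf 1=0$. If a cluster meets no edge, the ratio reads $0/0$ and we assign it the value $0$. Any other value in $[0,n]$ would serve equally well.

**Definition 2.** In the Planted Partition with parameters $(p_{in},p_{out})$, pairs of distinct vertices are joined independently, with probability $p_{in}$ inside a cluster and $p_{out}$ across clusters.

We assume $p_{in}+p_{out}>0$. The mean degree, and the share of it that crosses the partition, are
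$$
\delta=(n-1)p_{in}+np_{out},\qquad \rho=\frac{np_{out}}{\delta}\in[0,1].
$$

### 2.2 The series approach

Let $c=\mathbf 1_S^TL\mathbf 1_S$, $v=vol_1(S)$ and $\bar v=\mathbb E[v]$. The argument in [2, Appendix A.6] takes $v$ as the denominator in (1) and writes
$$
\mathbb E\Big[\frac cv\Big]=\sum_{i\ge0}(-1)^i\,\mathbb E\Big[\frac c{\bar v}\Big(\frac v{\bar v}-1\Big)^i\Big]. \tag{2}
$$
It then argues that the terms with $i\ge1$ are negligible, and repeats the procedure for $L^2$. In that second case, the first correction is already a covariance between two sums of squared edge counts.

**Remark 1.** The expansion is justified in [2] by the inequality $v<2\bar v$, which in general holds only with high probability. If $0<p_{in},p_{out}<1/2$, the complete graph has positive probability and satisfies $v>2\bar v$. The even terms of (2) are then unbounded for every fixed $n$. Thus, this route needs a further truncation argument, although the limits it predicts are correct.

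## 3 Cheeger ratios of the Planted Partition

### 3.1 The ratios in terms of degrees

The entry $(L\mathbf 1_S)_u$ equals $o_u$ on $S$ and $-o_u$ on $S^c$. Hence $\mathbf 1_S^TL\mathbf 1_S=\frac12\sum_u o_u$, which is the number of crossing edges, and $\mathbf 1_S^TL^2\mathbf 1_S=\|L\mathbf 1_S\|^2=\sum_u o_u^2$. Moreover, $[L^2]_{uu}=\sum_vL_{uv}^2=d_u^2+d_u$. Dividing the numerator and denominator of (1) by $n\delta^\gamma$ therefore gives $h_S^{(\gamma)}=X_\gamma/Y_\gamma$, where
$$
\begin{aligned}
X_1&=\frac1{2n}\sum_{u\in\mathcal V}\frac{o_u}{\delta}, &\qquad
Y_1&=\min_B\frac1n\sum_{u\in B}\frac{d_u}{\delta},\\
X_2&=\frac1{n}\sum_{u\in\mathcal V}\Big(\frac{o_u}{\delta}\Big)^2, &
Y_2&=\min_B\frac1n\sum_{u\in B}\Big[\Big(\frac{d_u}{\delta}\Big)^2+\frac{d_u}{\delta^2}\Big].
\end{aligned}\tag{3}
$$

Replacing $o_u/\delta$ and $d_u/\delta$ by their means $\rho$ and $1$ suggests the values $\rho$ and $2\rho^2$ for large $\delta$. Bounded convergence does not justify this for $\gamma=2$: if the only edges join one vertex of $S^c$ to all of $S$, then $h_S^{(2)}=(n+1)/2$. The following deterministic bounds take its place.

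**Lemma 1.** *For every graph as in Section 2.1 and $\gamma\in\{1,2\}$, we have $0\le h_S^{(\gamma)}\le n$. Moreover, $Y_2\ge Y_1^2$.*

See Appendix A.1 for the proof.

The identities behind (3) already appear in [2, Appendices A.6 and A.8]. The latter appendix also uses inequalities similar to those of Lemma 1, in order to compare the two ratios on a given graph.

### 3.2 The limit theorem

**Theorem 1.** *For a Planted Partition with $\delta\ge1$,*
$$
\mathbb E\big|h_S^{(1)}-\rho\big|=O(\delta^{-1/2}),\qquad
\mathbb E\big|h_S^{(2)}-2\rho^2\big|=O(\delta^{-1/2}), \tag{4}
$$
*with absolute implied constants. In particular, for fixed $(p_{in},p_{out})$,*
$$
\lim_{n\to\infty}\mathbb E\big[h_S^{(1)}\big]=\frac{p_{out}}{p_{in}+p_{out}},\qquad
\lim_{n\to\infty}\mathbb E\big[h_S^{(2)}\big]=2\Big(\lim_{n\to\infty}\mathbb E\big[h_S^{(1)}\big]\Big)^2. \tag{5}
$$

See Appendix A.2 for the proof.

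Statement (5) is [2, Theorem 1]. By (4), the relation $\mathbb E[h_S^{(2)}]-2\,\mathbb E[h_S^{(1)}]^2\to0$ persists when the probabilities depend on $n$, provided that $\delta\to\infty$, however slowly.

**Discussion.** Two points keep the proof short. First, the errors in (3) are measured in mean absolute value. The triangle inequality then reduces them to a single vertex, and the dependence between degrees plays no role. Second, Lemma 1 bounds the denominator for $L^2$ from below through the ordinary volumes, which are linear in the edges. The variance of $vol_2(B)$ is never needed.

## 4 Conclusion

This work derived the Planted Partition theorem of [2] from the triangle, Cauchy–Schwarz and Chebyshev inequalities. The proof keeps the minimum in the definition of the Cheeger ratio, accounts for atypical graphs, and extends to every regime of diverging mean degree. Like the original theorem, it does not identify the limit at bounded mean degree, where $o_u/\delta$ and $d_u/\delta$ need not concentrate.

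## Appendix A: Proofs

### A.1 Proof of Lemma 1

*Proof.* Let $B$ be either cluster. Every crossing edge has an end in $B$, so $\frac12\sum_u o_u\le vol_1(B)$. Thus $0\le h_S^{(1)}\le1$. Since $o_u\le n$, and $2d_u\le d_u^2+d_u$ for integer $d_u$,
$$
\sum_{u\in\mathcal V}o_u^2\le n\sum_{u\in\mathcal V}o_u\le 2n\,vol_1(B)\le n\,vol_2(B).
$$
Thus $0\le h_S^{(2)}\le n$. Finally, Cauchy–Schwarz gives $vol_2(B)\ge\sum_{u\in B}d_u^2\ge vol_1(B)^2/n$, whence $Y_2\ge Y_1^2$. ∎

### A.2 Proof of Theorem 1

*Proof.* Let $\gamma\in\{1,2\}$, and put $\varepsilon=\delta^{-1/2}\le1$, $\ell_1=\rho$ and $\ell_2=2\rho^2$.

*Numerator and denominator.* A sum of independent Bernoulli variables has variance at most its mean. Hence $Z=o_u/\delta$ and $Z=d_u/\delta$, whose means are $m=\rho$ and $m=1$ respectively, have variance at most $\varepsilon^2$. In both cases,
$$
\mathbb E|Z-m|\le\varepsilon,\qquad
\mathbb E|Z^2-m^2|\le\mathbb E(Z-m)^2+2m\,\mathbb E|Z-m|\le3\varepsilon .
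$$
Apply the triangle inequality to (3), using $\mathbb E[d_u/\delta^2]=\varepsilon^2$ and $|\min(a,b)-1|\le|a-1|+|b-1|$. This gives $\mathbb E|X_\gamma-\ell_\gamma|\le6\varepsilon$ and $\mathbb E|Y_\gamma-1|\le8\varepsilon$. As $\ell_\gamma\le2$,
$$
\mathbb E|X_\gamma-\ell_\gamma Y_\gamma|=O(\varepsilon). \tag{6}
$$

*The quotient.* Each $vol_1(B)$ is a sum of independent edge indicators with coefficients $1$ or $2$. Its mean is $n\delta$, so its variance is at most $2n\delta$. Chebyshev's inequality, applied to both clusters, yields
$$
\Pr\big(Y_1<\tfrac12\big)\le 2\cdot\frac{2n\delta}{(n\delta/2)^2}=\frac{16\varepsilon^2}{n}. \tag{7}
$$
By Lemma 1, $Y_\gamma\ge\frac14$ whenever $Y_1\ge\frac12$, while $h_S^{(\gamma)}$ and $\ell_\gamma$ always lie in $[0,n]$. Therefore, by (6) and (7),
$$
\mathbb E\big|h_S^{(\gamma)}-\ell_\gamma\big|\le4\,\mathbb E|X_\gamma-\ell_\gamma Y_\gamma|+n\Pr\big(Y_1<\tfrac12\big)=O(\varepsilon).
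$$
This is (4). For fixed probabilities, $\delta\to\infty$ and $\rho\to p_{out}/(p_{in}+p_{out})$, so (5) follows. ∎

## References

1. Andersen, R., Chung, F., Lang, K.: Using PageRank to locally partition a graph. Internet Mathematics **4**, 35–64 (2007)
2. Bautista, E., Abry, P., Gonçalves, P.: $L^\gamma$-PageRank for semi-supervised learning. Applied Network Science **4**, 57 (2019). Numbering and comments here refer to the March 2019 preprint, arXiv:1903.06007
3. Ha, W., Fountoulakis, K., Mahoney, M.W.: Statistical guarantees for local graph clustering. arXiv:1906.04863 (2019)
4. Avrachenkov, K., Kadavankandy, A., Litvak, N.: Mean field analysis of personalized PageRank with implications for local graph clustering. Journal of Statistical Physics **173**, 895–916 (2018)
5. Rice, S.H.: The expected value of the ratio of correlated random variables. Texas Tech University (2015)
6. Cramér, H.: Mathematical Methods of Statistics. Princeton University Press, Princeton (1946)
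7. Doukhan, P., Lang, G.: Evaluation for moments of a ratio with application to regression estimation. arXiv:0805.0228 (2008)
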